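# How Long Does a Cold Start Last? Short Proofs for the $J_Q$ Loss Continuum

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that rarely produces the right answer learns slowly from rewards and quickly from likelihood. Lin and Ie (2026) quantify this for the losses $\ell_q=-\ln_qP$, where $P$ is the success probability. Under score bounds, gradient flow leaves a cold start $P=p_0$ in time $\Theta(p_0^{-(1-q)}/(1-q))$ for $q<1$ and $\Theta(\log(1/p_0))$ for $q=1$. We derive this theorem from one identity: for every $q$, the quantity $\ln_q(1/P)$ decreases at a rate equal to the squared norm of the score. One use of the mean value theorem then gives both bounds, with no comparison principle, auxiliary differential equation or integral. We also shorten the proof of their bias expansion for the plug-in gradient estimator, which needs only one Taylor formula and a count of indices. Both results are proved at full strength and for finite values of the parameters.

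## 1 Introduction

Lin and Ie (2026) place reward maximization ($q=0$) and maximum marginal likelihood ($q=1$) on a single family of losses $J_Q$. Their main result, stated in two halves as their Theorems 3.1 and 3.2, determines how long each member takes to escape a small initial success probability. The proof compares the success probability with the solutions of two auxiliary differential equations and computes the hitting times of those solutions.

We track a different quantity. The loss applies the $q$-logarithm to $P$, and we apply it to $1/P$ as well. The two gradients carry reciprocal powers of $P$, so their inner product does not depend on $q$. The escape time is then a distance divided by a speed, where only the distance involves $q$ explicitly.

The original escape proof is already short, so the saving there is modest. The saving is larger for their other principal result, the bias expansion (their Theorem 4.1), which has the longest proof in their paper. We use none of their results as a lemma.

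**Contributions.** **(1) Escape rates from one identity** (Sections 2 and 3). One argument gives the lower and upper bounds for all $q\in[0,1]$. It also gives the rate of fitting label noise. **(2) The bias expansion from one Taylor formula** (Section 4). The proof needs only a first moment of the sampled gradient. Under bounded scores, we also show that the bound $O(q/(MP^q))$ holds for the entire bias at every sample size $M$.

## 2 Setup and the Reciprocal Potential

Fix an input $x^*$ and a target output $y^*$. A model with parameters $\theta\in\mathbb R^d$ draws a latent rationale $z$ and then an output. All gradients are with respect to $\theta$.

**Success probability and score.** Write
$$P=P_\theta=\sum_z p_\theta(z,y^*\mid x^*),\qquad s=s(\theta)=\nabla\log P_\theta .$$
We assume that $P_\theta$ is differentiable and positive at the parameters considered.

**The losses.** For $u>0$, the $q$-logarithm (Tsallis, 1988) is
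$$\ln_qu=\frac{u^{1-q}-1}{1-q}\quad(0\le q<1),\qquad \ln_1u=\log u. \tag{1}$$
It has derivative $u^{-q}>0$ and tends to infinity with $u$. The per-example loss is $\ell_q=-\ln_qP$, and $J_Q$ is its average over a dataset.

**Reciprocal gradients.** We call $\ln_q(1/P)$ the **reciprocal potential**.

**Proposition 2.1 (The powers cancel).** *For every $q\in[0,1]$,*
$$\nabla\ln_q(1/P)\cdot\nabla\ell_q=\|s\|^2 .$$

*Proof.* The chain rule gives $\nabla\ell_q=-P^{1-q}s$ and $\nabla\ln_q(1/P)=-P^{q-1}s$. ∎

## 3 Escape Times under Gradient Flow

**Dynamics of the potential.** Let $\theta(t)$ solve $\dot\theta=-\nabla\ell_q$, and put $p(t)=P_{\theta(t)}$ and $p_0=p(0)$. For a target $\delta\in(p_0,1]$, let $T_q$ be the first time at which $p(t)=\delta$. As in the original statement, the trajectory is taken as given. It is defined until it reaches the target, and for all $t\ge0$ if it never does, in which case $T_q=\infty$. Proposition 2.1 says that
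$$\frac{d}{dt}\ln_q\frac1{p(t)}=-\|s(\theta(t))\|^2. \tag{2}$$
The distance that the potential must cover is
$$L_q=\ln_q(1/p_0)-\ln_q(1/\delta).$$

**Escape rates.** The next statement contains Theorems 3.1 and 3.2 of Lin and Ie, who take $\delta\le1/2$.

**Theorem 3.1 (Cold-start escape).** *Let $q\in[0,1]$ and $c,C>0$.*

1. *If $\|s\|\le C$ along the trajectory before time $T_q$, then $T_q\ge L_q/C^2$.*
2. *If $\|s\|\ge c$ along the trajectory before time $T_q$, then $T_q\le L_q/c^2$.*

*Now fix $q,\delta,c,C$ and let $p_0\to0$. Under both hypotheses,*
$$T_q=\Theta\!\left(\frac{p_0^{-(1-q)}}{1-q}\right)\quad(q<1),\qquad T_1=\Theta\!\left(\log\frac1{p_0}\right).$$
*The first hypothesis alone gives the corresponding $\Omega$ bounds. If both hypotheses hold for the flows with parameters $q<q'\le1$, then $T_q/T_{q'}\to\infty$.*

The proof applies the mean value theorem to (2) (Appendix A.1).

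The identity also shows exactly which hypothesis is needed. If the model is continuously differentiable and $T_q<\infty$, then (2) gives $\int_0^{T_q}\|s\|^2\,dt=L_q$. So the $\Theta$ rates hold if and only if the time average of $\|s\|^2$ before escape is $\Theta(1)$.

**Fitting a wrong label.** Consider two labels with probabilities $p=1/(1+e^{-\theta})$ and $\tilde p=1-p$. The second label is wrong but is observed with frequency $\rho\in(0,1/2)$. Run gradient flow on $-(1-\rho)\ln_qp-\rho\ln_q\tilde p$. For $q>0$, define $\tilde p_*\in(0,1/2)$ by
$$\left(\frac{\tilde p_*}{1-\tilde p_*}\right)^q=\frac{\rho}{1-\rho}.$$

**Proposition 3.2 (Noise fitting).** *Let $q\in(0,1]$, $\lambda\in(0,1)$ and $0<\tilde p_0<\eta=\lambda\tilde p_*$. Put $\tilde L_q=\ln_q(1/\tilde p_0)-\ln_q(1/\eta)$. The time for $\tilde p$ to rise from $\tilde p_0$ to $\eta$ satisfies*
$$\frac{\tilde L_q}{\rho}\le T_q^{\mathrm{noise}}\le\frac{4\tilde L_q}{(1-\lambda^q)\rho}.$$
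*At $q=0$, the probability $\tilde p$ is decreasing.*

These are the rates in their Proposition D.3, and the proof is in Appendix A.2. Their statement also allows $\eta=\tilde p_*$. That value has to be excluded, because an equilibrium of a smooth flow is not reached in finite time.

## 4 Bias of the Plug-in Gradient Estimator

**The estimator.** Fix $\theta$ and draw $z^{(1)},\dots,z^{(M)}$ independently from $p_\theta(\cdot\mid x^*)$. Set
$$w_m=p_\theta(y^*\mid x^*,z^{(m)})\in[0,1],\qquad g_m=-w_m\nabla\log p_\theta(z^{(m)},y^*\mid x^*),$$
with sample means $\bar w$ and $\bar g$. Like Lin and Ie, we assume that the sum defining $P$ can be differentiated term by term, which is automatic for finitely many rationales. Then
$$\mathbb Ew_1=P,\qquad \mu:=\mathbb Eg_1=-\nabla P,\qquad \nabla\ell_q=\mu P^{-q}.$$
Their Gradient-Amplified RL (GARL) estimator is $\hat G=\bar g\,\bar w^{-q}$. We set $g_m=0$ if $w_m=0$, and $\hat G=0$ if $\bar w=0$.

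**Theorem 4.1 (Consistency and bias).** *Let $q\in[0,1]$.*

1. *Suppose that $\gamma:=\mathbb E\|g_1\|<\infty$ and that $w_1\ge\epsilon>0$ almost surely. Then $\hat G\to\nabla\ell_q$ almost surely. For every $M\ge1$,*
$$\mathbb E\hat G-\nabla\ell_q=\frac{q}{MP^{q+1}}\left[\frac{q+1}2\,\nabla\ell_1\operatorname{Var}(w_1)-\operatorname{Cov}(g_1,w_1)\right]+O\!\left(\frac{q\gamma}{\epsilon^{q+4}M^2}\right), \tag{3}$$
*where the implied constant is absolute.*

2. *Suppose that $\|\nabla\log p_\theta(z,y^*\mid x^*)\|\le C'$ wherever $p_\theta(z,y^*\mid x^*)>0$. No lower bound on the weights is assumed. Then the bracket in (3) has norm at most $2C'P$, and for every $M\ge1$,*
$$\|\mathbb E\hat G-\nabla\ell_q\|\le\frac{2C'q}{MP^q}. \tag{4}$$

This contains their Theorem 4.1, which assumes $\mathbb E\|g_1\|^2<\infty$. Their argument bounds the leading term by $O(q/(MP^q))$ and leaves a remainder whose constant depends on $P$ and $\epsilon$. Inequality (4) has no such remainder.

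The proof (Appendix B) begins by replacing $\bar g$ with $g_1$, which symmetry permits. The numerator then acts as a single integrable weight, and only the scalar $\bar w^{-q}$ has to be expanded.

## 5 Comparison of the Proofs

Table 1 lists what each argument uses. Beyond elementary calculus and independence, ours use only the strong law of large numbers, for consistency.

*Table 1: Ingredients of the proofs.*

| Step | Lin and Ie (2026) | This paper |
|---|---|---|
| Escape: two time bounds | Two auxiliary equations, each with the comparison principle | One use of the mean value theorem |
| Escape: rates | Hitting-time integral, evaluated for $q<1$ and for $q=1$ | Definition of $\ln_q$ |
| Bias: expansion | Two pieces, with a Taylor expansion for each | One Taylor formula |
| Bias: remainder | Good and bad events, sixth moments, Cauchy–Schwarz, Hoeffding | The index count that gives the main term |
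| Bias: moment of $g_1$ | Second | First |

## 6 Related Work

Theorem 3.1 and expansion (3) are due to Lin and Ie, and we know of no other proofs of their full statements. Earlier, Mei et al. (2020) proved lower bounds on escape times for softmax policy gradient. Razin et al. (2024) separated the optimization times of reward maximization and supervised fine-tuning for linear models.

The change of variable behind (2) is classical. It is the substitution that solves a Bernoulli equation, and it underlies the inequality of Bihari (1956). Lin and Ie also remark on the separated-variables formula for $T_q$. In their multi-example lower bound (Proposition D.1) they use an antiderivative of $u^{q-2}$, which is our potential up to a sign and a constant. The relation $\ln_q(1/u)=-\ln_{2-q}u$ is standard for deformed logarithms (Naudts, 2002). Our contribution is to write the cancellation as Proposition 2.1 and to let it replace the comparison argument in both directions.

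Taylor expansion combined with moment counting is the classical delta method for moments (Cramér, 1946; see also Khan, 2004). The symmetry step is a familiar device for self-normalized sums. The closest result to (3) is Theorem 1(ii) of Daudel and Roueff (2024). It gives the same leading coefficient for a general exponent under weaker assumptions, but its remainder is $o(1/M)$, so it does not imply (3). Deligiannidis et al. (2024) give a related limit at $q=1$. At $q=1$, inequality (4) follows up to its constant from Theorem 2.1 of Agapiou et al. (2017).

## 7 Conclusion

Along gradient flow on $\ell_q$, the potential $\ln_q(1/P)$ falls at speed $\|s\|^2$. With the score bounded above and below, a cold start therefore lasts a time of order $\ln_q(1/p_0)$. The polynomial and logarithmic escape rates are the two cases in the definition of the $q$-logarithm. Appendix C records the limits of these results.

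## A Proofs for Section 3: Escape Times

### A.1 Proof of Theorem 3.1: Cold-start escape

Let $V(t)=\ln_q(1/p(t))-\ln_q(1/\delta)$. Then $V(0)=L_q>0$, and $T_q$ is the first zero of $V$. By (2) and the mean value theorem, for each finite $t\in(0,T_q]$ there is $\xi\in(0,t)$ with
$$t\,\|s(\theta(\xi))\|^2=L_q-V(t)\le L_q,$$
and equality holds if $t=T_q$. The equality gives part 1, which is trivial when $T_q=\infty$. Under the hypothesis of part 2, the inequality bounds every such $t$ by $L_q/c^2$, so $T_q\le L_q/c^2$.

As $p_0\to0$ we have $L_q\sim\ln_q(1/p_0)$, and the rates are read off from (1). Finally, $T_q/T_{q'}\ge(c/C)^2L_q/L_{q'}\to\infty$, because l'Hôpital's rule gives $\lim_{u\to\infty}\ln_qu/\ln_{q'}u=\lim_{u\to\infty}u^{q'-q}=\infty$. ∎

### A.2 Proof of Proposition 3.2: Noise fitting

Since $dp/d\theta=p\tilde p$, the flow is $\dot\theta=p\tilde p\,[(1-\rho)p^{-q}-\rho\tilde p^{-q}]$. Also $\frac{d}{d\theta}\ln_q(1/\tilde p)=p\,\tilde p^{\,q-1}$. Hence
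$$-\frac d{dt}\ln_q\frac1{\tilde p}=p^2\left[\rho-(1-\rho)(\tilde p/p)^q\right].$$
At $q=0$ the right side is negative, so $\tilde p$ decreases.

Let $q>0$. While $\tilde p\le\eta$, we have $p\ge1/2$ and $\tilde p/p\le\lambda\tilde p_*/(1-\tilde p_*)$. The right side therefore lies between $(1-\lambda^q)\rho/4$ and $\rho$. Apply the mean value step of Appendix A.1 with these two speeds and the distance $\tilde L_q$. ∎

## B Proofs for Section 4: Estimator Bias

Write $X_i=w_i-P$, $D=\bar w-P=M^{-1}\sum_iX_i$ and $\sigma^2=\operatorname{Var}(w_1)$. Note that $\mathbb EX_i=0$ and $|X_i|\le1$.

### B.1 Proof of Theorem 4.1, part 1: The expansion

Consistency follows from the strong law, since $\bar g\to\mu$ and $\bar w\to P>0$ almost surely.

**One Taylor formula.** By symmetry of the samples, $\mathbb E\hat G=\mathbb E[g_1\bar w^{-q}]$. Both $\bar w$ and $P$ lie in $[\epsilon,1]$, so Taylor's formula with Lagrange remainder gives, almost surely,
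$$\bar w^{-q}=P^{-q}-qP^{-q-1}D+\tfrac{q(q+1)}2P^{-q-2}D^2+aD^3+bD^4. \tag{5}$$
Here $a$ is deterministic and $b$ is random. The last three coefficients have modulus at most $q\epsilon^{-q-4}$, because $q(q+1)\cdots(q+k-1)/k!\le q$.

**One count.** For $Y=g_1$ or $Y=\|g_1\|$, and $1\le k\le4$,
$$\mathbb E[YD^k]=M^{-k}\sum_{i_1,\dots,i_k}\mathbb E[YX_{i_1}\cdots X_{i_k}].$$
Each summand has norm at most $\gamma$. By independence, it vanishes if some index other than $1$ occurs exactly once. The remaining tuples contain at most $\lfloor k/2\rfloor$ distinct indices other than $1$, so there are $O(M^{\lfloor k/2\rfloor})$ of them. Thus $\mathbb E[g_1D^3]$ and $\mathbb E[\|g_1\|D^4]$ are both $O(\gamma/M^2)$.

For $k=1$ only the index $1$ remains, and for $k=2$ only the pairs $(i,i)$ remain. Hence
$$\mathbb E[g_1D]=\frac{\operatorname{Cov}(g_1,w_1)}M,\qquad \mathbb E[g_1D^2]=\frac{(M-1)\mu\sigma^2+\mathbb E[g_1X_1^2]}{M^2}=\frac{\mu\sigma^2}M+O\!\left(\frac\gamma{M^2}\right).$$
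Multiply (5) by $g_1$, take expectations and use $\mu=P\nabla\ell_1$. The result is (3). ∎

### B.2 Proof of Theorem 4.1, part 2: Bounded scores

**The bracket.** The hypothesis says that $\|g_m\|\le C'w_m$. Therefore
$$\|\nabla\ell_1\|=\frac{\|\mu\|}P\le C',\qquad \sigma^2\le\mathbb Ew_1^2\le P,\qquad \|\operatorname{Cov}(g_1,w_1)\|=\|\mathbb E[g_1X_1]\|\le C'P. \tag{6}$$
So the bracket has norm at most $2C'P$. This completes the proof of the theorem as Lin and Ie state it.

**The bound at every sample size.** For $u>0$,
$$1-q(u-1)\le u^{-q}\le1+q(1/u-1).$$
These are the tangent-line bounds at $1$ for the convex function $u^{-q}$ and for the concave function $v^q$ with $v=1/u$. The two outer expressions differ by $q(u-1)^2/u$.

Take $u=\bar w/P$. The bound $\|\bar g\|\le C'Pu$ cancels the denominator $u$, and we obtain
$$\left\|P^q\hat G-\bar g+\frac qP\,\bar gD\right\|\le\frac{qC'}P\,D^2.$$
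This also holds when $\bar w=0$, since the left side is then zero. Now take expectations, using $\mathbb E\bar g=P^q\nabla\ell_q$, $\mathbb E[\bar gD]=\operatorname{Cov}(g_1,w_1)/M$ and $\mathbb ED^2=\sigma^2/M$. By (6),
$$P^q\,\|\mathbb E\hat G-\nabla\ell_q\|\le\frac q{MP}\left(\|\operatorname{Cov}(g_1,w_1)\|+C'\sigma^2\right)\le\frac{2C'q}M.\qquad∎$$

## C Limitations

Theorem 3.1, like the original, concerns one example under exact gradient flow. Its proof is a more economical form of separation of variables and does not introduce a new method for differential equations.

Inequality (4) bounds absolute error. Since $\|\nabla\ell_q\|\le C'P^{1-q}$, it certifies a small relative error only if $MP\gg q$. It therefore does not explain the behavior of GARL in the deepest cold starts, where $MP\ll1$.
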